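# Steiner trees, multiterminal cuts, and the partition relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a connected undirected graph with a set $T$ of terminals, a partition of the nodes into $p$ sets, each containing a terminal, is crossed by at least $p-1$ edges of every Steiner tree. These inequalities define the classical *partition relaxation* of the Steiner tree problem. For non-negative edge lengths, a shortest Steiner tree is known to have length at most twice the optimal value of the relaxation. We prove that 2 can be replaced by $1.86$, for any number of terminals. Equivalently, the fractional form of the Tutte–Nash-Williams tree-packing theorem holds for Steiner trees up to a factor $1.86$. The bound carries over to the stronger bidirected cut relaxation, for which Paschmanns and Traub obtained $1.898$. The method also applies with the roles of trees and cuts exchanged. It shows that the relaxation of the $k$-terminal cut problem by path and wye inequalities has integrality gap less than $\frac{12}{7}$ for every $k\ge 3$, and at most $\frac{16}{13}$ for $k=3$.

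## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph, and let $T\subseteq V$ be a set of at least two *terminals*. A *Steiner tree* is a tree of $G$ containing every terminal. A *$T$-partition* is a partition $\mathcal P$ of $V$ each of whose members contains a terminal. We write $\beta(\mathcal P)$ for the set of edges joining different members, and $x(F)$ for $\sum_{e\in F}x_e$. Every Steiner tree has at least $|\mathcal P|-1$ edges in $\beta(\mathcal P)$. Hence, for edge lengths $c_e\ge0$, the length of a shortest Steiner tree is at least the optimal value of

$$
(SP)\qquad
\begin{array}{ll}
\text{minimize} & \sum_{e\in E}c_ex_e\\
\text{subject to} & x(\beta(\mathcal P))\ge|\mathcal P|-1,\quad \mathcal P\text{ a }T\text{-partition}\\
& x_e\ge0,\quad e\in E.
\end{array}
$$

The *gap* of a relaxation is the supremum, over all instances, of the ratio of the true optimum to the optimal value of the relaxation.

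The constraints of $(SP)$ are the Steiner partition inequalities studied by Chopra and Rao [5]. (The partition-based relaxation of [10] is a different one, with variables for subtrees.) The constraints with $|\mathcal P|=2$ already guarantee a gap of at most 2 [7], and by themselves they guarantee no smaller constant. We know of no earlier result showing that the remaining constraints improve this factor.

The question can also be put in terms of packing. For edge capacities $x\ge0$, the *strength* is the minimum of $x(\beta(\mathcal P))/(|\mathcal P|-1)$ over the $T$-partitions with at least two members. It is an upper bound on the value of any fractional packing of Steiner trees. When $T=V$ the bound is attained, by the theorem of Tutte [14] and Nash-Williams [12]. For general $T$, half of it can be attained; see Li, Li, and Lau [11].

The work of Cheung, Cunningham, and Tang [3] on 3-terminal cuts shows that some loss is unavoidable. Consider the triangular grid with $q=3m\ge6$ edges on each side, and take its corners as terminals. They construct edge weights of total $\big(\frac{11}{12}+\frac1{12(q+1)}\big)q$ under which separating all three corners costs at least 1, and separating one corner from the others costs at least $\frac12$ [3, Lemma 8 and Proposition 9]. Twice this vector is feasible for $(SP)$, while a Steiner tree needs $2q$ edges. So the gap of $(SP)$ is at least $\frac{12}{11}$, even for three terminals. Their matching dual solution is a fractional packing of 3-cuts in the grid. Our aim is to construct good packings of multiterminal cuts in arbitrary graphs.

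More is known about the *bidirected cut relaxation*. Here one fixes a root terminal, replaces each edge by two opposite arcs, and requires one unit of capacity to leave each node-set that contains a terminal but not the root. Byrka, Grandoni, and Traub [1] settled a long-standing question by proving that its gap is at most $1.9988$. Paschmanns and Traub [13] improved this to $1.898$, and Vicari [15] gave a lower bound of $\frac65$.

Adding the bidirected constraints for the non-root members of a $T$-partition gives the corresponding constraint of $(SP)$. Thus the bidirected relaxation is at least as strong as $(SP)$. It can be strictly stronger. On the grid above, with unit lengths, it has value $2q$, because each arc leaves at most one of the $2q$ balls of radius $0,\dots,q-1$ about the two non-root corners. The upper bounds of [1, 13] therefore do not transfer to $(SP)$.

There is a companion problem in which trees give lower bounds for cuts. Let $|T|=k\ge3$. A *$k$-cut* is a set of edges whose deletion separates all the terminals. A *$T$-path* is a path joining two terminals, and a *wye* is a tree with exactly three leaves, all of them terminals. The minimum weight of a $k$-cut is at least the optimal value of

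$$
(PW)\qquad
\begin{array}{ll}
\text{minimize} & \sum_{e\in E}c_ex_e\\
\text{subject to} & x(P)\ge1,\quad P\text{ a }T\text{-path}\\
& x(Y)\ge2,\quad Y\text{ a wye}\\
& x_e\ge0,\quad e\in E.
\end{array}
$$

These inequalities go back to Chopra and Rao [4] and Cunningham [6]. Without the wyes the gap is $2-\frac2k$. For $k=3$, Cunningham proved the upper bound $\frac43$ and conjectured that the gap of $(PW)$ is $\frac{16}{15}$. The conjecture fails, since even the stronger relaxation of Călinescu, Karloff, and Rabani [2] has gap $\frac{12}{11}$ [3, 9]. Again, upper bounds for the stronger relaxation do not transfer to the weaker one.

In this paper we prove that the gap of $(SP)$ is at most $1.86$. For instances in which a minimum spanning tree on the terminals, with shortest-path distances, is as short as the best Steiner tree, we obtain $\frac74$. We also prove that the gap of $(PW)$ is at most $\frac{12(k-1)^2}{k(7k-8)}$, which is $\frac{16}{13}$ for $k=3$ and is always less than $\frac{12}7$.

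Several ingredients come from earlier work. Growing moats around terminals is standard [8]. The idea of letting them grow after they collide, until times prescribed by a hierarchy, is taken from [1, 13]. Section 3 follows the plan of [13]: the hierarchy comes from Zelikovsky's relative greedy procedure [16], cheaply connected terminals are merged early, and a parameter is optimized at the end. In those papers the overlapping moats are charged to directed arcs. The new ingredient here, in Section 4, is a way to divide overlapping moats so that they form partitions without overloading any undirected edge.

## 2 Hierarchies and packings of partitions

Contracting an edge of length zero changes neither the distances nor the length of a shortest Steiner tree, and does not increase the optimal value of $(SP)$. So in Sections 2–4 we assume that $c>0$. Let $d$ denote shortest-path distance. For non-empty $K\subseteq T$, let $\operatorname{st}(K)$ be the least length of a tree of $G$ containing $K$.

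Let $L$ denote the optimal value of $(SP)$. It is also the optimal value of the dual problem

$$
(DSP)\qquad
\begin{array}{ll}
\text{maximize} & \sum_{\mathcal P}(|\mathcal P|-1)z_{\mathcal P}\\
\text{subject to} & \sum_{\mathcal P:\,e\in\beta(\mathcal P)}z_{\mathcal P}\le c_e,\quad e\in E\\
& z_{\mathcal P}\ge0,\quad\mathcal P\text{ a }T\text{-partition},\ |\mathcal P|\ge2.
\end{array}
$$

A *hierarchy* is a family of subsets of $T$, called *clusters*, arranged in a rooted binary tree. The root is $T$, the leaves are the singletons, and every other cluster is the disjoint union of its two children. Each cluster $C$ has a *height* $u_C\ge0$. Singletons have height 0, and no child is higher than its parent. For $t\ge0$, the maximal clusters of height at most $t$ form a partition $\Pi_t$ of $T$.

For non-empty $K\subseteq T$, let $u(K)$ be the sum of $u_C$ over the clusters $C$ both of whose children meet $K$. If $n_t(K)$ is the number of members of $\Pi_t$ meeting $K$, then

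$$u(K)=\int_0^\infty(n_t(K)-1)\,dt.$$

We use a parameter $\kappa$ with $0<\kappa\le\frac18$, and put

$$\lambda=2-\kappa-8\kappa^2,\qquad\mu=\tfrac32+2\kappa,\qquad\nu=2+3\kappa.$$

A hierarchy is *$\kappa$-admissible* if

(H1) $d(a,b)\ge\lambda\,u(\{a,b\})$ for all terminals $a,b$;

(H2) $\operatorname{st}(K)\ge\mu\,u(K)$ for all non-empty $K\subseteq T$.

Ordinary moat growing would need (H1) with 2 in place of $\lambda$. The next theorem shows that (H2) allows a smaller constant. Let $\Omega=(0,\infty)\times(-1,1)$, with the measure $\frac12\,dt\,d\xi$.

**Theorem 1** *For every $\kappa$-admissible hierarchy there is a measurable family of $T$-partitions $\mathcal P(t,\xi)$, $(t,\xi)\in\Omega$, such that:*

*(a) For each edge $e$, the set of $(t,\xi)$ with $e\in\beta(\mathcal P(t,\xi))$ has measure at most $c_e$;*

*(b) Two terminals in the same member of $\mathcal P(t,\xi)$ are in the same member of $\Pi_t$;*

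*(c) Two terminals in the same member of $\mathcal P(t,\xi)$ are linked by a sequence of terminals in which consecutive distances are at most $\nu t$.*

The proof is in Section 4. For $|\mathcal P|\ge2$, let $z_{\mathcal P}$ be the measure of the set on which $\mathcal P(t,\xi)=\mathcal P$. By (a), $z$ is feasible for $(DSP)$, and so

$$L\ge\int_\Omega\big(|\mathcal P(t,\xi)|-1\big).\tag{1}$$

## 3 An improved bound for the partition relaxation

We now construct a Steiner tree and a family of admissible hierarchies together. Let $\mathcal K$ be a family of subsets of $T$, and let $s\ge0$. Consider the hypergraph on $T$ whose edges are the members of $\mathcal K$ and all pairs of terminals at distance at most $s$. Let $\Gamma(\mathcal K,s)$ be the partition of $T$ into its components, and define

$$m(\mathcal K)=\int_0^\infty\big(|\Gamma(\mathcal K,s)|-1\big)\,ds.$$

By Kruskal's algorithm, $m(\mathcal K)$ is the least total distance of a set of terminal pairs that, together with $\mathcal K$, connects $T$. In particular, $M=m(\emptyset)$ is the length of a minimum spanning tree on the terminals.

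Put $\Delta_{\mathcal K}(K)=m(\mathcal K)-m(\mathcal K\cup\{K\})$. This is the integral over $s$ of one less than the number of members of $\Gamma(\mathcal K,s)$ meeting $K$. Hence it does not increase when $\mathcal K$ is enlarged.

**Procedure GREEDY**

1. Set $\mathcal K=\emptyset$.
2. While some non-empty $K\subseteq T$ has $\operatorname{st}(K)<\Delta_{\mathcal K}(K)$, add to $\mathcal K$ such a set minimizing $\operatorname{st}(K)/\Delta_{\mathcal K}(K)$.

The procedure is used only in the analysis, so its running time does not matter. Let $K_1,K_2,\dots$ be the sets chosen, let $\Delta_i$ be the decrease in $m$ caused by $K_i$, and let $\rho_i=\operatorname{st}(K_i)/\Delta_i$. Then $\rho_1\le\rho_2\le\cdots<1$. For $0\le\rho\le1$, put $\mathcal K_\rho=\{K_i:\rho_i<\rho\}$ and $M_\rho=m(\mathcal K_\rho)$. The greedy rule gives

$$\operatorname{st}(K)\ge\rho\,\Delta_{\mathcal K_\rho}(K)\quad\text{for all non-empty }K\subseteq T.\tag{2}$$

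Shortest trees for the sets $K_i$, together with paths of total length $M_1$, connect $T$. Therefore

$$\operatorname{st}(T)\le M-\sum_i(1-\rho_i)\Delta_i=M-\int_0^1(M-M_\rho)\,d\rho.\tag{3}$$

Define $\rho(\kappa)=\mu/\lambda$. This function increases from $\frac34$ to 1 as $\kappa$ goes from 0 to $\frac18$.

**Proposition 2** *For $0<\kappa\le\frac18$ and $\rho=\rho(\kappa)$,*

$$L\ge\frac{M_\rho}{\lambda}+\frac{M-M_\rho}{\nu}.$$

**Proof.** Choose a hierarchy with $\Pi_t=\Gamma(\mathcal K_\rho,\lambda t)$ for all $t\ge0$, resolving simultaneous merges into binary ones in any order. Then $\lambda u(K)=\Delta_{\mathcal K_\rho}(K)$. Since $\Delta_{\mathcal K_\rho}(\{a,b\})\le d(a,b)$, condition (H1) holds. Condition (H2) follows from (2).

By Theorem 1, the partition of $T$ induced by $\mathcal P(t,\xi)$ refines both $\Gamma(\mathcal K_\rho,\lambda t)$ and $\Gamma(\emptyset,\nu t)$. Form a bipartite graph whose nodes are the members of these two partitions, with an edge for each non-empty intersection. It has at most $|\mathcal P(t,\xi)|$ edges. Since $\lambda\le\nu$, its components correspond to the members of $\Gamma(\mathcal K_\rho,\nu t)$. Hence

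$$|\mathcal P(t,\xi)|\ge|\Gamma(\mathcal K_\rho,\lambda t)|+|\Gamma(\emptyset,\nu t)|-|\Gamma(\mathcal K_\rho,\nu t)|.$$

Subtract 1 from both sides, integrate, and apply (1). $\square$

**Theorem 3** *For any instance with non-negative edge lengths, a shortest Steiner tree has length at most $1.86$ times the optimal value of $(SP)$. If $\operatorname{st}(T)=M$, the factor can be replaced by $\frac74$.*

**Proof.** If $\operatorname{st}(T)=M$, then by (3) the procedure chooses no set, so $M_1=M$. Proposition 2 with $\kappa=\frac18$ gives $L\ge\frac47M$.

In general, Proposition 2 can be rewritten as

$$M-M_{\rho(\kappa)}\ge\frac{\nu}{\nu-\lambda}\,(M-\lambda L).\tag{4}$$

We will substitute (4) into (3). Differentiation gives

$$\frac{\nu}{\nu-\lambda}\,\rho'(\kappa)=\frac{(2+3\kappa)(5.5+24\kappa+16\kappa^2)}{4\kappa(1+2\kappa)\lambda^2}.$$

The numerator equals $(1+2\kappa)(11+42.5\kappa+19\kappa^2)+10\kappa^3$. Also $\lambda^{-2}\ge\frac14(1+\kappa+8\kappa^2)$, by convexity. Finally,

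$$(11+42.5\kappa+19\kappa^2)(1+\kappa+8\kappa^2)-(11+53\kappa+175\kappa^2)=\kappa(0.5-25.5\kappa+359\kappa^2)+152\kappa^4,$$

which is positive because the last quadratic has negative discriminant. Thus

$$\frac{\nu}{\nu-\lambda}\,\rho'(\kappa)\ge g(\kappa):=\frac{11+53\kappa+175\kappa^2}{16\kappa}.$$

On the interval $I=[\frac3{64},\frac18]$ we have

$$
\begin{aligned}
J&:=\int_Ig\,d\kappa=\frac1{16}\Big(11\ln\frac83+\frac{265}{64}+\frac{9625}{8192}\Big)\in(1,\,1.007),\\
\int_I(2-\lambda)g\,d\kappa&=\frac1{16}\int_I(11+141\kappa+599\kappa^2+1400\kappa^3)\,d\kappa>0.1411.
\end{aligned}
$$

Since $J>1$ and $M-M_\rho\ge0$, inequality (4) implies

$$\big(M-M_{\rho(\kappa)}\big)\rho'(\kappa)\ge\frac{g(\kappa)}{J}\,(M-\lambda L),$$

whatever the sign of $M-\lambda L$. Integrating over $I$ and using (3), we obtain

$$\operatorname{st}(T)\le M-\int_I\frac gJ(M-\lambda L)\,d\kappa=L\int_I\frac{\lambda g}{J}\,d\kappa\le\Big(2-\frac{0.1411}{1.007}\Big)L\le1.86\,L.\qquad\square$$

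**Corollary 4** *If non-negative edge capacities $x$ have strength $\sigma$, then there is a fractional packing of Steiner trees, within these capacities, of total value at least $\sigma/1.86$.*

**Proof.** We may assume that $\sigma>0$. By duality, the largest value of a packing equals $cx$ for some $c\ge0$ under which every Steiner tree has length at least 1. The vector $x/\sigma$ is feasible for $(SP)$. So Theorem 3 gives $1\le1.86\,cx/\sigma$. $\square$

The comparison of relaxations made in the Introduction gives a further consequence.

**Corollary 5** *The gap of the bidirected cut relaxation is at most $1.86$.* $\square$

## 4 Proof of Theorem 1

We first describe the idea. Suppose that two moats, the sublevel sets of functions $f_A$ and $f_B$, are about to meet. Near the meeting place we use a level set of $\frac12(f_A+f_B)$ as their common outer boundary, and a level set of $\frac12(f_A-f_B)$ as a wall between them. Both families of level sets fit within the length of each edge, because

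$$\Big|\frac{f_A'+f_B'}2\Big|+\Big|\frac{f_A'-f_B'}2\Big|=\max\big(|f_A'|,|f_B'|\big).\tag{5}$$

Condition (H2) ensures that the walls built for different clusters do not interfere.

Regard each edge $e$ as a segment of length $c_e$. This makes $G$ a compact metric space $X$, whose distance we still call $d$. A connected union of finitely many paths of $X$ that contains $K\subseteq T$ has total length at least $\operatorname{st}(K)$.

### Arrival times

For each cluster $C$ we define a function $f_C$ on $X$. For a singleton, put $f_{\{a\}}(v)=d(a,v)$. Otherwise, let $A,B$ be the children of $C$, in a fixed order, and put

$$
\begin{aligned}
\varphi_C&=\tfrac12(f_A+f_B)-\kappa u_C,\qquad h_C=\tfrac12(f_A-f_B),\\
Z_C&=\{w\in X:|h_C(w)|\le\kappa u_C,\ \varphi_C(w)\le u_C\},\\
\psi_C(v)&=\min\{\varphi_C(w)+d(w,v):w\in Z_C\},\\
f_C&=\min(f_A,f_B,\psi_C).
\end{aligned}
$$

We call the closed set $Z_C$ the *box* of $C$. If it is empty, then $\psi_C=+\infty$. Apart from this case, induction shows that all these functions are 1-Lipschitz and piecewise linear on each edge. Write $f=f_T$.

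Since $\varphi_C$ is 1-Lipschitz, $\psi_C\ge\varphi_C$, with equality on $Z_C$. Also

$$\min(f_A,f_B)=\varphi_C+\kappa u_C-|h_C|.\tag{6}$$

Two consequences will be used repeatedly:

$$f_C=\psi_C=\varphi_C\quad\text{on }Z_C,\tag{7}$$

$$f_C=\min(f_A,f_B)\quad\text{wherever }|h_C|>\kappa u_C.\tag{8}$$

**Lemma 6** *For every cluster $C$ and point $v$ there is a non-empty set $K\subseteq C$ such that:*

*(a) Some connected union of paths containing $K\cup\{v\}$ has total length at most $f_C(v)+(1+2\kappa)u(K)$;*

*(b) $d(v,K)\le f_C(v)+\kappa u(K)$;*

*(c) If $C$ is not a singleton and $f_C(v)=\psi_C(v)$, then $u(K)\ge u_C$.*

We call such a set $K$ a *witness* for $C$ at $v$.

**Proof.** We use induction. For a singleton take $K=C$. If $f_C(v)<\psi_C(v)$, take a witness for a child whose function has the value $f_C(v)$ at $v$.

Otherwise $f_C(v)=\varphi_C(w)+d(w,v)$ for some $w\in Z_C$. Let $K_A,K_B$ be witnesses for the children at $w$. Put $K=K_A\cup K_B$ and $U=u(K_A)+u(K_B)$. Then $u(K)=u_C+U$, which gives (c). Joining the two unions of paths to a shortest path from $w$ to $v$ gives total length at most

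$$2\varphi_C(w)+2\kappa u_C+(1+2\kappa)U+d(w,v).$$

Since $\varphi_C(w)\le u_C$, this proves (a). Averaging (b) for the two children gives

$$d(w,K)\le\varphi_C(w)+\kappa u_C+\tfrac12\kappa U,\tag{9}$$

and (b) follows. $\square$

**Lemma 7** *Let $A,B$ be the children of $C$, in either order. Let $D\subseteq A$ be a cluster, and let $v\in X$.*

*(a) If $K_D,K_B$ are witnesses for $D,B$ at $v$, then*

$$f_D(v)+f_B(v)\ge\mu u_C+\tfrac12\big(u(K_D)+u(K_B)\big).$$

*(b) If $D$ has children $D_1,D_2$, then*

$$f_{D_1}(v)+f_{D_2}(v)+f_B(v)\ge\mu(u_C+u_D).$$

**Proof.** For (a), put $U=u(K_D)+u(K_B)$, so that $u(K_D\cup K_B)=u_C+U$. By Lemma 6(a) and (H2),

$$f_D(v)+f_B(v)+(1+2\kappa)U\ge\mu(u_C+U).$$

Now use $\mu-1-2\kappa=\frac12$. For (b), argue in the same way with witnesses for $D_1,D_2,B$. If $U$ is the sum of their three $u$-values, then their union has $u$-value $u_C+u_D+U$. $\square$

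**Lemma 8** *For every non-singleton cluster $C$, we have $\varphi_C\ge(1-2\kappa)u_C$ throughout $X$. Moreover, $d(v,T)\le\frac\nu2f(v)$ for all $v\in X$.*

**Proof.** Fix a point $w$, take witnesses $K_A,K_B$ for the children of $C$ at $w$, and put $U=u(K_A)+u(K_B)$. Lemma 7(a) gives

$$f_A(w)+f_B(w)\ge\mu u_C+\tfrac12U.\tag{10}$$

Lemma 6(b) and (H1) give $f_A(w)+f_B(w)\ge\lambda u_C-\kappa U$. Add $2\kappa$ times (10) to this. Since $\lambda+2\kappa\mu=2(1-\kappa)(1+2\kappa)$, we get

$$f_A(w)+f_B(w)\ge2(1-\kappa)u_C,\tag{11}$$

which is the first assertion. In particular, all the functions $f_C$ are non-negative.

The second assertion is clear if $f(v)=d(v,T)$. Otherwise $f(v)=\varphi_C(w)+d(w,v)$ for some $C$ and some $w\in Z_C$. Write $\varphi=\varphi_C(w)\le u_C$. Inequality (10) says that $U\le4\varphi-3u_C$. So by (9),

$$d(w,T)\le(1+2\kappa)\varphi-\tfrac12\kappa u_C\le\big(1+\tfrac32\kappa\big)\varphi=\tfrac\nu2\varphi.$$

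Adding $d(w,v)$ completes the proof. $\square$

Let $Z_C^-=\{v\in Z_C:\varphi_C(v)<u_C\}$.

**Lemma 9** *The sets $Z_C^-$ are pairwise disjoint, and $f=\varphi_C$ on $Z_C^-$.*

**Proof.** Let $v\in Z_C^-$ and put $\varphi=\varphi_C(v)$. By (7), $f_C(v)=\varphi$. Let $Q$ be a cluster properly containing $C$, with children $C'\supseteq C$ and $F$. Since $u_Q\ge u_C>\varphi$, Lemma 7(b) gives

$$f_F(v)\ge\mu(u_Q+u_C)-2\varphi-2\kappa u_C=\tfrac32(u_Q+u_C)-2\varphi+2\kappa u_Q>\varphi+2\kappa u_Q.$$

If $f_{C'}(v)=\varphi$, it follows that $|h_Q(v)|>\kappa u_Q$. Then $v\notin Z_Q$, and $f_Q(v)=\varphi$ by (8). Working upward from $C$, we conclude that $f(v)=\varphi$ and that $v$ lies in the box of no proper ancestor of $C$.

It remains to exclude $v\in Z_D^-$ for a cluster $D$ disjoint from $C$. Such a $D$ is contained in one of the clusters $F$ above, so $f_D(v)\ge f_F(v)>f(v)$. But the first part of the proof, applied to $D$, would give $f_D(v)=f(v)$. $\square$

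### Labels

Fix $(t,\xi)\in\Omega$. For a cluster $C$ with $u_C>t$, let

$$Z_C(t)=\{v\in Z_C:\varphi_C(v)\le t\}.$$

This is a closed subset of $Z_C^-$. The *wall* of $C$ is the set of points of $Z_C(t)$ at which $h_C=\xi\kappa u_C$. Let $W$ be the set of points $v$ that satisfy $f(v)<t$ and lie on no wall. It is open in $X$.

We label each $v\in W$ by descending the hierarchy from its root. At a cluster $C$ with $u_C>t$, we move to the first child if $h_C(v)<\theta$ and to the second child otherwise, where

$$\theta=\begin{cases}\xi\kappa u_C,&\text{if }v\in Z_C(t),\\0,&\text{otherwise.}\end{cases}$$

The descent ends at a member of $\Pi_t$, which is the *label* of $v$.

**Lemma 10** *Every terminal lies in $W$ and belongs to its own label. The label is locally constant on $W$.*

**Proof.** A terminal $a$ has $f(a)=0$. By Lemmas 8 and 9, $f$ is positive on every wall, so $a\in W$. Suppose that $a\in C$ and $u_C>t$. The function of the child containing $a$ vanishes at $a$. By (11), that of the other child is at least $2(1-\kappa)u_C>2\kappa u_C$ there. So the descent moves to the child containing $a$.

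Now let $v\in W$. We show that each decision in the descent of $v$ is made in the same way at all points near $v$. The descent has two stages, and the first includes the root if $u_T>t$.

*Stage 1: the current cluster $C$ has $f_C(v)<t<u_C$.*

Every point $w$ near $v$ also has $f_C(w)<t$. If $|h_C(w)|\le\kappa u_C$, then (6) and $\psi_C\ge\varphi_C$ give $\varphi_C(w)\le f_C(w)<t$, so $w\in Z_C(t)$. If $|h_C(w)|>\kappa u_C$, both values of $\theta$ lead to the same decision. So near $v$ the decision is determined by whether $h_C(w)<\xi\kappa u_C$. Equality at $v$ would put $v$ on the wall of $C$. Hence the decision is constant near $v$.

If $v\notin Z_C(t)$, then $|h_C(v)|>\kappa u_C$. By (8), the function of the chosen child has value $f_C(v)<t$ at $v$. So either the descent ends or Stage 1 continues. If $v\in Z_C(t)$, we pass to Stage 2.

*Stage 2: the descent has passed a cluster $C$ with $v\in Z_C(t)$.*

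Call the chosen child $A$ and the other child $B$. Since $v\in Z_C(t)$,

$$f_A(v)+f_B(v)\le2t+2\kappa u_C,\qquad f_A(v)\le t+2\kappa u_C.\tag{12}$$

We maintain the property that the current cluster $D\subseteq A$ has $f_D(v)=f_A(v)$. Suppose that $u_D>t$, and let $D_1,D_2$ be the children of $D$.

If $f_D(v)=\psi_D(v)$, then Lemmas 6(c) and 7(a), together with (12), give

$$2t+2\kappa u_C\ge\mu u_C+\tfrac12u_D.$$

This says that $2t\ge\frac32u_C+\frac12u_D$, which is false. So $f_D(v)=\min(f_{D_1}(v),f_{D_2}(v))$, and $v\notin Z_D$ by (7). Since $Z_D$ is closed, $\theta=0$ at all points near $v$.

If $h_D(v)=0$, then $f_{D_1}(v)=f_{D_2}(v)=f_A(v)$. Lemma 7(b) and (12) then give

$$3t+4\kappa u_C\ge\mu(u_C+u_D).$$

This says that $3t\ge(\frac32-2\kappa)u_C+(\frac32+2\kappa)u_D$, which is also false. So $h_D(v)\ne0$. The decision at $D$ is therefore constant near $v$, and the function of the chosen child again has the value $f_A(v)$ at $v$. $\square$

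### The partitions

For each component of $W$ that contains a terminal, form the set of nodes of $G$ in that component. Add all remaining nodes to the set containing one fixed terminal. The result is a $T$-partition $\mathcal P(t,\xi)$. It is determined by which nodes and which whole edges lie in $W$. Since our functions are piecewise linear, it depends measurably on $(t,\xi)$.

Two terminals in the same member lie in the same component of $W$. By Lemma 10 they have the same label, which proves (b). By Lemma 8, this component is covered by the open balls of radius $\nu t/2$ about the terminals. Since it is connected, (c) follows.

To prove (a), fix an edge $e$. If $e\in\beta(\mathcal P(t,\xi))$, then $e$ has an end in $W$ and is not contained in $W$. So $e$ contains a boundary point of $W$. Such a point either has $f=t$ or lies on a wall.

The set of $(t,\xi)$ for which $f$ takes the value $t$ on $e$ has measure at most $\int_e|f'|$, where derivatives and integrals are with respect to length along $e$.

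Suppose that $e$ meets the wall of $C$. By Lemma 8, $t$ lies in the interval $[(1-2\kappa)u_C,u_C)$, which has length $2\kappa u_C$. Also $\xi\kappa u_C$ lies in $h_C(e\cap Z_C^-)$. The set of such $(t,\xi)$ has measure at most

$$2\kappa u_C\cdot\frac1{2\kappa u_C}\int_{e\cap Z_C^-}|h_C'|=\int_{e\cap Z_C^-}|h_C'|.$$

The measure in (a) is therefore at most

$$\int_e\Big(|f'|+\sum_C\mathbf 1_{Z_C^-}\,|h_C'|\Big).$$

By Lemma 9, each point lies in at most one set $Z_C^-$, and $f'=\varphi_C'$ almost everywhere on that set. There the integrand is at most 1 by (5). Elsewhere it is $|f'|\le1$. So the integral is at most $c_e$, and Theorem 1 is proved. $\square$

## 5 Paths and wyes

For the $k$-cut problem all terminals are kept apart throughout, so no hierarchy is needed. It is enough to apply (5) to the two nearest terminals. As in [2], the points left outside all moats are given to a randomly chosen terminal.

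**Theorem 11** *For $k\ge3$ and non-negative edge weights, the minimum weight of a $k$-cut is at most $\frac{12(k-1)^2}{k(7k-8)}$ times the optimal value of $(PW)$.*

**Proof.** Let $x$ be feasible for $(PW)$. By increasing $x$ slightly and taking a limit, we may assume that $x>0$. Form the space $X$ as before, now with edge lengths $x_e$. Let $d_1(v)\le d_2(v)\le d_3(v)$ be the distances from $v$ to its three nearest terminals. A minimal tree containing three given terminals is a wye or the union of two edge-disjoint $T$-paths. Hence

$$d_1+d_2\ge1,\qquad d_1+d_2+d_3\ge2.$$

Put $\gamma=1-\frac1k$, $\varepsilon=\frac1{12\gamma}$, and $\tau=\frac23-\varepsilon$. Define

$$\varphi=\tfrac12(d_1+d_2)-\varepsilon,\qquad h=\tfrac12(d_2-d_1),\qquad f=\min(d_1,\varphi).$$

Where $h\le\varepsilon$, we have $f=\varphi\ge\frac12-\varepsilon=\tau-2\gamma\varepsilon$.

Make three independent uniform choices: a number $t\in(0,\tau)$, a terminal $r$, and either a fixed ordering of $T$ or its reverse. Put $\theta=\min\{\varepsilon,(\tau-t)/(2\gamma)\}$. Give the label $r$ to every point with $f\ge t$. At a point with $f<t$, let $a$ and $b$ be the nearest and second nearest terminals. Give it the label $b$ if $h<\theta$ and $b$ precedes $a$, and the label $a$ otherwise.

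At a point with $f<t$ and $h\le\theta$,

$$d_1+2d_2=3(\varphi+\varepsilon)+h<3(t+\varepsilon)+3(\tau-t)=2.$$

So $d_2<d_3$, and the pair $\{a,b\}$ is unique and locally constant. If $h=0$, the rule selects the earlier member of this pair, whichever is called $a$. At a point with $h>\theta$, the nearest terminal is unique. Thus the labels are well defined. They are locally constant except at points of two kinds:

(i) points with $f=t$;

(ii) points with $f<t$ and $h=\theta$ at which $b$ precedes $a$.

Each terminal has $f=0$ and $h\ge\frac12>\theta$, so it receives its own label. The edges whose ends have different labels therefore form a $k$-cut.

Fix an edge $e$. For almost all $t$, it contains finitely many points of these two kinds, and $f$ crosses the level $t$ at each point of kind (i). The label on the side $f<t$ of such a point differs from $r$ with probability $\gamma$. So the expected number of changes of label of kind (i) is $\frac\gamma\tau\int_e|f'|$.

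At a point of kind (ii) we have $t>f\ge\tau-2\gamma\varepsilon$, and so $t=\tau-2\gamma h$. The condition on the ordering holds with probability $\frac12$. So the expected number of these points is at most $\frac\gamma\tau\int_{e\cap\{h\le\varepsilon\}}|h'|$.

The functions $d_1$ and $d_2$ are 1-Lipschitz. By (5), applied to them, the two integrals add up to at most $x_e$. Hence $e$ is cut with probability at most

$$\frac\gamma\tau\,x_e=\frac{12\gamma^2}{8\gamma-1}\,x_e=\frac{12(k-1)^2}{k(7k-8)}\,x_e.$$

The theorem follows by taking the expected weight of the cut. $\square$

For a lower bound, take a star with unit weights whose $k$ leaves are the terminals. The vector $x_e=\frac23$ is feasible for $(PW)$, and every $k$-cut has at least $k-1$ edges. So the supremum over $k$ of the gap of $(PW)$ lies between $\frac32$ and $\frac{12}7$.

## 6 Concluding Remarks

Theorem 3 and the examples of Vicari [15] place the gap of $(SP)$ between $\frac65$ and $1.86$. We have no reason to believe that the upper bound is tight. Our construction keeps the walls of different clusters apart, which is what (H2) pays for, and it uses the full length of an edge only in parts of a box. A construction that divides three overlapping moats at once might do better.

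Our results compare optimal values, and they do not improve the best approximation ratios for Steiner trees or multiterminal cuts. Also, Corollary 4 concerns fractional packings only. The argument does not show that strength at least $(2-\delta)p$, for some fixed $\delta>0$, forces $p$ edge-disjoint Steiner trees in a graph with unit capacities.

For three terminals, the gap of $(PW)$ is now between $\frac{12}{11}$ and $\frac{16}{13}$. It would be interesting to know whether Cunningham's conjecture becomes true when $\frac{16}{15}$ is replaced by $\frac{12}{11}$.

## References

[1] J. Byrka, F. Grandoni, and V. Traub, The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2, *Proc. IEEE Symp. on Foundations of Computer Science*, 2024. arXiv:2407.19905.

[2] G. Călinescu, H. Karloff, and Y. Rabani, An improved approximation algorithm for MULTIWAY CUT, *J. Comput. Syst. Sci.* 60 (2000), 564–574.

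[3] K.K.H. Cheung, W.H. Cunningham, and L. Tang, Optimal 3-terminal cuts and linear programming, *Math. Program.* 106 (2006), 1–23.

[4] S. Chopra and M.R. Rao, On the multiway cut polyhedron, *Networks* 21 (1991), 51–89.

[5] S. Chopra and M.R. Rao, The Steiner tree problem I: Formulations, compositions and extension of facets, *Math. Program.* 64 (1994), 209–229.

[6] W.H. Cunningham, The optimal multiterminal cut problem, in: *Reliability of Computer and Communication Networks*, American Math. Soc., pp. 105–120, 1991.

[7] M.X. Goemans and D.J. Bertsimas, Survivable networks, linear programming relaxations and the parsimonious property, *Math. Program.* 60 (1993), 145–166.

[8] M.X. Goemans and D.P. Williamson, A general approximation technique for constrained forest problems, *SIAM J. Comput.* 24 (1995), 296–317.

[9] D. Karger, P. Klein, C. Stein, M. Thorup, and N. Young, Rounding algorithms for a geometric embedding of minimum multiway cut, *Math. Oper. Res.* 29 (2004), 436–461.

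[10] J. Könemann, D. Pritchard, and K. Tan, A partition-based relaxation for Steiner trees, arXiv:0712.3568, 2007.

[11] Z. Li, B. Li, and L.C. Lau, A constant bound on throughput improvement of multicast network coding in undirected networks, *IEEE Trans. Inform. Theory* 55 (2009), 1016–1026.

[12] C.St.J.A. Nash-Williams, Edge-disjoint spanning trees of finite graphs, *J. London Math. Soc.* 36 (1961), 445–450.

[13] P. Paschmanns and V. Traub, The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing, arXiv:2602.19879, 2026.

[14] W.T. Tutte, On the problem of decomposing a graph into $n$ connected factors, *J. London Math. Soc.* 36 (1961), 221–230.

[15] R. Vicari, Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation, arXiv:2002.07912, 2020.

[16] A. Zelikovsky, Better approximation bounds for the network and Euclidean Steiner tree problems, Technical Report CS-96-06, University of Virginia, 1996.
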